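\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\norm}[1]{\|#1\|}

\title{The Power and the Limits of Soft Margins\\ for Agnostic Learning of Halfspaces}
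\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Frei, Cao and Gu showed that gradient descent learns halfspaces to error $\tilde O(\opt^{1/2})+\eps$ when the inputs are sub-exponential and their one-dimensional projections have bounded density. We show that under the randomized Exponential Time Hypothesis, no polynomial-time proper learner improves on this by more than logarithmic factors. We then show that anti-concentration in more dimensions removes the obstacle. If projections onto at most $k$ dimensions have bounded density, gradient descent with a spectral clipping rule finds a halfspace with error $\tilde O(\opt^{1-2/(k+3)})+\eps$, while no efficient proper learner achieves an exponent above $1-1/(k+1)$. The optimal exponent is therefore $1-\Theta(1/k)$. No lower bound on the density is needed. Our upper bounds follow from one guarantee stated in terms of a $k$-dimensional soft margin function. It also yields a polynomial-time proper learner with error $O(\opt\log(1/\opt))+\eps$ on the Boolean hypercube.
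\end{abstract}

\section{Introduction}
We study how well halfspaces can be learned in polynomial time when the labels are arbitrary and the inputs are only known to be light-tailed and anti-concentrated. For a distribution $\calD$ on $\R^d\times\{\pm1\}$ with input marginal $\calD_x$, write
\[
\err(w):=\P_{(x,y)\sim\calD}\big(\sgn(w^\top x)\ne y\big),\qquad \opt:=\min_{\norm w=1}\err(w),
\]
and let $\bar v$ be a unit vector attaining the minimum. A learner is \emph{proper} if its output is a halfspace.

\citet{fcg} related the error of gradient descent on a convex loss to the \emph{soft margin function} $\phi(\gamma)=\P(|\bar v^\top x|\le\gamma)$. Up to logarithmic factors, their bound is $\inf_\gamma\{\opt/\gamma+\phi(\gamma)\}+\eps$. For sub-exponential inputs whose one-dimensional projections have bounded density, this is $\tilde O(\opt^{1/2})+\eps$, and they asked whether the square root is needed. \citet{ji} showed that it is needed for the minimizer of the logistic risk. Their example, however, is one on which other efficient algorithms reach $O(\opt)$, by using two-dimensional anti-concentration together with a \emph{lower} bound on the density near the origin. This leaves two questions. Is the square root a weakness of convex losses, or is it all that the soft margin assumption can give? In the latter case, which stronger assumption overcomes it?

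We answer both questions for proper learners. The answers depend on how much mass can lie near the decision boundary while also being confined in several other directions. For $k\ge1$, define
\[
\phi_k(\gamma,\rho):=\sup_{W}\ \P\Big(|\bar v^\top x|\le\gamma,\ \ \norm{\Pi_Wx}\le\rho\sqrt{k-1}\Big),
\]
where $W$ ranges over $(k-1)$-dimensional subspaces orthogonal to $\bar v$ and $\Pi_W$ is the orthogonal projection. For $k=1$ this is $\phi(\gamma)$. Theorem~\ref{thm:upper} gives a polynomial-time algorithm whose output satisfies
\[
\err(\hat w)\le C\inf_{k,\gamma,\rho}\Big\{\Big(k+\frac{\Lambda}{\gamma}+\frac{\Lambda^2}{\rho^2}\Big)(\opt+\eps)+\phi_k(\gamma,\rho)\Big\},
\]
where $\Lambda$ is a logarithmic factor determined by the tails of $\calD_x$. Theorem~\ref{thm:lower} gives lower bounds for all polynomial-time proper learners under the randomized Exponential Time Hypothesis (ETH). Together they have the following consequences.
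\begin{enumerate}
\item \textbf{One-dimensional anti-concentration.} The error $\tilde O(\opt^{1/2})+\eps$ of gradient descent is optimal up to logarithmic factors. This holds even for sub-Gaussian inputs. It also holds against learners that output any function of $\log(1/\eps)$ linear forms, such as a deep network with a narrow first layer.
\item \textbf{$k$-dimensional anti-concentration.} The best exponent of $\opt$ lies between $1-\frac2{k+3}$ and $1-\frac1{k+1}$. Already for $k=2$ we obtain $\tilde O(\opt^{3/5})+\eps$. For an approximation ratio that is polylogarithmic in $1/\eps$, it is necessary and sufficient that $k$ be at least of order $\log(1/\eps)/\log\log(1/\eps)$.
\item \textbf{The Boolean hypercube.} Under the uniform distribution on the cube, a halfspace with error $O(\opt\log(1/\opt))+\eps$ can be found in polynomial time.
\end{enumerate}
Table~\ref{table} sets these bounds beside earlier ones. Our two exponents coincide only at $k=1$, and our lower bounds do not cover unrestricted improper learners.

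\begin{table}[t]
\centering\small
\caption{Error achievable in polynomial time, omitting the additive $\eps$. The lower bounds are proved in this paper. They hold for all efficient proper learners under randomized ETH.}
\label{table}
\begin{tabular}{p{4.5cm}p{4cm}p{3.2cm}p{2.9cm}}
\addlinespace\toprule
Algorithm & $\calD_x$ & Error & Lower bound\\
\midrule
Convex G.D.\newline\citep{fcg} & Sub-exponential,\newline $1$-dim.\ anti-concentration & $\tilde O(\opt^{1/2})$ & $\tilde\Omega(\opt^{1/2})$\\
\addlinespace
Clipped G.D.\newline(this paper) & Sub-exponential,\newline $k$-dim.\ anti-concentration & $\tilde O(\opt^{1-2/(k+3)})$ & $\tilde\Omega(\opt^{1-1/(k+1)})$\\
\addlinespace
Clipped G.D.\newline(this paper) & As above,\newline $k\gtrsim\log(1/\opt)$ & $O(\opt\log^2\frac1\opt)$ & \\
\midrule
Proper\newline\citep{cksv} & Hypercube & $O(\opt^{c})$, $c\approx\frac1{25}$ & \\
\addlinespace
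Improper\newline\citep{dim} & Hypercube & $O(\opt\log^5\frac1\opt)$ & \\
\addlinespace
Proper (this paper) & Hypercube & $O(\opt\log\frac1\opt)$ & \\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:margins} bounds $\phi_k$ for several families of distributions. Section~\ref{sec:clip} introduces the clipping rule and shows that clipped gradients correlate with $\bar v$, and Section~\ref{sec:upper} derives the learning guarantees. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conclusion} lists open problems.

\section{Related Work}\label{sec:related}
Error $O(\opt)+\eps$ is attainable in polynomial time for isotropic log-concave inputs \citep{abl}. It is also attainable when the two-dimensional marginal densities are bounded from above and, near the origin, from below \citep{dktz}. \citet{ji} obtained $\tilde O(\opt)+\eps$ in the latter setting with two convex programs. More recently, \citet{dkm26} and \citet{zheng} treated affine halfspaces under log-concave inputs, and the former also allow a log-concave input to be conditioned on an event. For general distributions with light tails and only upper bounds on their densities, we know of no earlier polynomial-time guarantee with a better exponent than that of \citet{fcg}.

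The work closest to our algorithm is that of \citet{dim} on the hypercube. They take the bottom eigenspace of the second-moment matrix of the current mistakes, score points by their Mahalanobis norm in that eigenspace, and use a small-ball bound for subspaces of logarithmic dimension. We use all three of these ideas. Their scores select a region on which to predict, which produces a decision list with error $O(\opt\log^5(1/\opt))+\eps$. Their proper variant takes quasi-polynomial time, and the earlier polynomial-time proper learner of \citet{cksv} has error about $\opt^{1/25}$. We instead use the scores to rescale individual gradients, which keeps the learner proper, and we combine small-ball bounds with the soft margin, which makes constant $k$ useful. The rescaling is a relative of the outlier removal of \citet{bfkv} and the transform of \citet{forster}. \citet{ckmy} used reweighted gradients to obtain proper learners under Massart noise.

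Without distributional assumptions, proper agnostic learning is NP-hard to approximate \citep{abss,gr}, and improper learning is hard under average-case assumptions \citep{daniely}. For halfspaces with margin $\gamma$, \citet{dkm19} ruled out proper approximation ratios $\gamma^{-c}$, for some $c>0$, under the Sliding Scale Conjecture. For Gaussian inputs it is hard to reach $\opt+\eps$ \citep{dkr}, although a constant ratio is attainable. None of these results determines the exponent of $\opt$ under concentration and anti-concentration.

Our reduction penalizes spread-out weight vectors by adding sparse noise to the coordinates, as in the dictatorship tests of \citet{fgrw}. Its combinatorial part uses no PCP theorem. It rules out short lists of local assignments, in the spirit of \citet{bk}. For this it relies on the lossless expanders of \citet{guv} and on the fact that such expanders nearly preserve the $\ell_1$ norm of sparse vectors \citep{bgiks}.

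\subsection{Notation}
We write $\norm\cdot$ for the Euclidean and operator norms, $\Phi$ for the standard normal distribution function, and $\lambda_j(M)$ for the $j$th smallest eigenvalue of a symmetric matrix $M$. Unless stated otherwise, $C$ and $c$ are positive absolute constants. The notation $\tilde O,\tilde\Omega$ hides logarithmic factors. We assume $d\ge2$ and $\eps,\delta\in(0,1/2)$. Running times in the upper bounds count arithmetic operations and eigendecompositions of $d\times d$ matrices. In the lower bounds, a learner reads its examples to whatever precision its running time allows.

\section{Soft Margins in Several Dimensions}\label{sec:margins}
This section states our distributional conditions and bounds the $k$-dimensional soft margin function in some examples.

\begin{definition}
For $1\le k\le d$ and $\gamma,\rho>0$, the \emph{$k$-dimensional soft margin function} at $\bar v$ is
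\[
\phi_k(\gamma,\rho):=\sup_{W\perp\bar v,\ \dim W=k-1}\P\Big(|\bar v^\top x|\le\gamma,\ \norm{\Pi_Wx}\le\rho\sqrt{k-1}\Big).
\]
We set $\phi_{d+1}:=0$. Since $\phi_1$ does not depend on $\rho$, we also write it as $\phi_1(\gamma)$.
\end{definition}

\begin{definition}[Light tails]
For $\theta\in\{1,2\}$, we call $\calD_x$ \emph{$(C_m,\theta)$-light-tailed} if
\[
\P(|u^\top x|\ge z)\le2\exp\big(-(z/C_m)^\theta\big)\qquad\text{for all unit $u$ and all $z\ge0$.}
\]
The case $\theta=1$ is \emph{sub-exponential} and the case $\theta=2$ is \emph{sub-Gaussian}.\footnote{\citet{fcg} display the sub-exponential tail bound without the customary factor $2$. Including it changes only constants in their analysis. A $(C_m,2)$-light-tailed distribution is $(2C_m,1)$-light-tailed.}
\end{definition}

\begin{definition}[Anti-concentration]
For $k\le d$, we say that $\calD_x$ satisfies \emph{$(U,k)$-anti-concentration} if, for each $1\le j\le k$, its projection onto every $j$-dimensional subspace has density at most $U^j$.
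\end{definition}

The case $k=1$ is the assumption of \citet{fcg}. Each further dimension contributes a factor of order $\rho$ to the soft margin function.

\begin{example}[Anti-concentrated distributions]\label{ex:anti}
Under $(U,k)$-anti-concentration, $\phi_k(\gamma,\rho)\le2U\gamma\,(5U\rho)^{k-1}$.
\end{example}
\begin{proof}
On the ball of radius $\rho\sqrt j$ in $\R^j$, the density of $N(0,\rho^2I)$ is at least $(2\pi e\rho^2)^{-j/2}$. This ball therefore has volume at most $(5\rho)^j$. So the event defining $\phi_k$ confines a $k$-dimensional projection of $x$ to a set of volume at most $2\gamma(5\rho)^{k-1}$.
\end{proof}

Unlike a lower bound on the density, anti-concentration survives shifting and truncation.

\begin{example}[Smoothed and truncated distributions]\label{ex:smooth}
Let $x=x_0+\sigma g$, where $g\sim N(0,I)$ and $x_0$ is any independent random vector. This covers every mixture of Gaussians whose covariances dominate $\sigma^2I$. Conditioned on any event of probability at least $\tau$, the vector $x$ satisfies $((\sigma\tau)^{-1},d)$-anti-concentration.
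\end{example}
\begin{proof}
Given $x_0$, each $j$-dimensional projection has density at most $\sigma^{-j}$. Averaging over $x_0$ preserves this bound, and conditioning multiplies it by at most $1/\tau$.
\end{proof}

The function $\phi_k$ can also be small when there is no density at all.

\begin{example}[The hypercube]\label{ex:cube}
Let $x=(1,\xi)$ with $\xi$ uniform on $\{\pm1\}^{d-1}$, so that halfspaces in $x$ are affine halfspaces in $\xi$. Then $\calD_x$ is $(3,2)$-light-tailed, and $\phi_k(\gamma,1/2)\le2e^{-c(k-2)}$ for all $\gamma$ and all $k\ge3$.
\end{example}
\begin{proof}
For $z\ge2$, Hoeffding's inequality gives $\P(|u^\top x|\ge z)\le2e^{-(z-1)^2/2}\le2e^{-z^2/9}$. For $z<2$ the last expression exceeds one. Next, every $(k-1)$-dimensional $W$ contains a $(k-2)$-dimensional subspace $W'$ orthogonal to the first coordinate, and $\E\norm{\Pi_{W'}x}^2=k-2$. The Hanson--Wright inequality \citep{rv} gives $\P(\norm{\Pi_{W'}x}^2\le(k-2)/2)\le2e^{-c(k-2)}$. The claim follows since $(k-1)/4\le(k-2)/2$.
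\end{proof}

\section{Clipped Gradients Correlate with the Best Halfspace}\label{sec:clip}
A subgradient step on the perceptron loss $\max(0,-yw^\top x)$ moves $w$ along the average of $y_ix_i$ over the examples that $w$ gets wrong. This average can point away from $\bar v$ if a few noisy examples carry most of the total of $|\bar v^\top x_i|$. We do not know $\bar v$, and bounding the influence of each example in all directions would cost a factor of $d$. We therefore bound it only in the $k-1$ directions where the mistakes have the smallest second moment. Rescaling the examples changes these directions, so we find the scale factors by local search.

\begin{lemma}[Spectral clipping]\label{lem:clip}
Let $x_1,\dots,x_N\in\R^d$ have norm at most $B_X$, let $\lambda>0$, and let $1\le k\le d+1$. In time $\poly(N,d,\log(2+B_X^2/\lambda))$ one can find $c_1,\dots,c_N\in(0,1]$ and a subspace $V$, spanned by eigenvectors for the $k-1$ smallest eigenvalues of
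\[
M:=\lambda I+\frac1N\sum_{i=1}^Nc_i^2x_ix_i^\top,
\]
such that
\begin{enumerate}
\item[(a)] $c_i=1$ for at least $3N/4$ indices, and
\item[(b)] $(c_iu^\top x_i)^2\le48k\,u^\top Mu$ for every $i$ and every $u\in V$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $k=1$, take all $c_i=1$. Otherwise start from $c_i=1$ and put $b=24k/N$. Given the current factors, let the columns of $Q$ be orthonormal eigenvectors for the $k-1$ smallest eigenvalues of $M$. Define the scores
\[
h_i:=\frac{c_i^2}{N}\,x_i^\top Q(Q^\top MQ)^{-1}Q^\top x_i .
\]
Taking a trace shows that $\sum_ih_i\le k-1$. If some $h_i>2b$, halve that $c_i$. Otherwise, if some $i$ has $c_i<1$ and $h_i<b/6$, double that $c_i$. Recompute $M$ and $Q$, and repeat until neither move applies.

To bound the number of moves, consider
\[
\Psi:=\sum_{j=1}^{k-1}\log\lambda_j(M)+b\sum_{i=1}^N\log_2(1/c_i).
\]
Before a move, the first sum equals $\log\det(Q^\top MQ)$. After the move it is at most $\log\det(Q^\top M'Q)$ by Cauchy interlacing, where $M'$ is the new matrix and $Q$ is the old basis. By the rank-one determinant formula, halving $c_i$ multiplies this determinant by $1-\frac34h_i$, and doubling $c_i$ multiplies it by $1+3h_i$. Hence a halving changes $\Psi$ by at most $-\frac34h_i+b<-b/2$, and a doubling changes it by at most $3h_i-b<-b/2$. Initially $\Psi\le(k-1)\log(\lambda+B_X^2)$, and always $\Psi\ge(k-1)\log\lambda$. So there are at most $N\log(1+B_X^2/\lambda)$ moves.

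At termination, each index with $c_i<1$ has $h_i\ge b/6$. There are at most $6(k-1)/b\le N/4$ such indices, which is (a). For $u$ in the span $V$ of $Q$, Cauchy--Schwarz gives $(c_iu^\top x_i)^2\le Nh_i\,u^\top Mu$. Since $Nh_i\le2bN=48k$, this is (b).
\end{proof}

For the rest of this section and the next, $\calD_x$ is $(C_m,\theta)$-light-tailed, and we put
\[
\alpha:=\opt+\eps,\qquad\Lambda:=C_m\log^{1/\theta}(16/\alpha).
\]
We need three properties of the sample. They follow from standard uniform convergence, as we show in Appendix~\ref{app:sample}.

\begin{lemma}\label{lem:sample}
For some $n=\poly(d,1/\eps,\log(1/\delta))$, an i.i.d.\ sample $\{(x_i,y_i)\}_{i=1}^n$ from $\calD$ has the following properties with probability at least $1-\delta$.
\begin{enumerate}
\item[(S1)] Every set defined by at most two polynomial inequalities of degree at most two in $(x,y)$ has empirical frequency within $\eps$ of its probability.
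\item[(S2)] For all $u\in\R^d$ and $J\subseteq[n]$, we have $\sum_{i\in J}(u^\top x_i)^2\le(|J|+\alpha n)\Lambda^2\norm u^2$.
\item[(S3)] Every $x_i$ has norm at most $B_X:=C_m\sqrt d\,\log(4nd/\delta)$.
\end{enumerate}
\end{lemma}

Fix $\gamma_0\in(0,C_m]$ with $\phi_1(\gamma_0)\le\eps$. This parameter will affect only the running time. For a nonempty $S\subseteq[n]$, apply Lemma~\ref{lem:clip} to $\{x_i\}_{i\in S}$ with $\lambda=\gamma_0^2/4$, and define the \emph{clipped gradient}
\[
g_k(S):=\frac1{|S|}\sum_{i\in S}c_iy_ix_i .
\]
The next lemma shows that it correlates with $\bar v$ for every sufficiently large $S$. There are two cases. If $S$ is thin in fewer than $k$ directions, clipping controls all of them. If $S$ is thin in $k$ directions, the soft margin prevents it from also lying close to the decision boundary.

\begin{lemma}\label{lem:progress}
Assume (S1)--(S3). Let $1\le k\le d+1$ and $\gamma,\rho>0$, and define
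\[
K:=192k+32\Lambda^2/\rho^2,\qquad\eta:=(8K+23\Lambda/\gamma)^{-1}.
\]
If $|S|\ge n\cdot\max\{\alpha/\eta,\ 4\phi_k(\gamma,\rho)+4\eps\}$, then $\bar v^\top g_k(S)\ge\gamma_0/4$.
\end{lemma}
\begin{proof}
Write $N=|S|$ and $z_i=c_i\bar v^\top x_i$, and let
\[
a_1:=\frac1N\sum_{i\in S}|z_i|,\qquad a_2:=\frac1N\sum_{i\in S}z_i^2 .
\]
By (S1), at most $2\eps n\le N/4$ examples have $|\bar v^\top x_i|\le\gamma_0$. With Lemma~\ref{lem:clip}(a), this gives $a_1\ge\gamma_0/2$. In particular $\lambda\le a_1^2\le a_2$, so
\begin{equation}\label{eq:reg}
\bar v^\top M\bar v=\lambda+a_2\le2a_2 .
\end{equation}
Let $S_-=\{i\in S:y_iz_i<0\}$ be the set of noisy examples in $S$. By (S1), $|S_-|\le\alpha n\le\eta N$. Since $\bar v^\top g_k(S)=a_1-\frac2N\sum_{i\in S_-}|z_i|$, it suffices to prove
\begin{equation}\label{eq:goal}
\frac1N\sum_{i\in S_-}|z_i|\le\frac{a_1}4 .
\end{equation}
We use (S2) in the following form. If $\omega\ge\eta$ and $|J|\le\omega N$, then
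\begin{equation}\label{eq:tail}
\frac1N\sum_{i\in J}(u^\top x_i)^2\le2\omega\Lambda^2\norm u^2\qquad\text{for all }u .
\end{equation}

\emph{Case 1: $k=d+1$ or $\lambda_k(M)\ge\rho^2/4$.} Write $\bar v=v_1+v_2$ with $v_1\in V$ and $v_2\perp V$. The subspace $V$ is invariant under $M$, so $\bar v^\top M\bar v=v_1^\top Mv_1+v_2^\top Mv_2$. By \eqref{eq:reg}, we get $v_1^\top Mv_1\le2a_2$ and $\norm{v_2}^2\le8a_2/\rho^2$. Now $z_i^2\le2(c_iv_1^\top x_i)^2+2(v_2^\top x_i)^2$. We bound the first term by Lemma~\ref{lem:clip}(b) and the second by \eqref{eq:tail}. For $\omega\ge\eta$ and any $J\subseteq S$ with $|J|\le\omega N$, this gives
\begin{equation}\label{eq:relative}
\frac1N\sum_{i\in J}z_i^2\le192k\,\omega a_2+32\frac{\Lambda^2}{\rho^2}\,\omega a_2=K\omega a_2 .
\end{equation}
First take $\omega=1/(2K)$ and $J=\{i\in S:|z_i|>2Ka_1\}$, which has size at most $\omega N$ by Markov's inequality. Outside $J$ we have $z_i^2\le2Ka_1|z_i|$. Hence $a_2\le a_2/2+2Ka_1^2$, that is, $a_2\le4Ka_1^2$. Next take $\omega=\eta$ and $J=S_-$. By Cauchy--Schwarz and \eqref{eq:relative},
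\[
\frac1N\sum_{i\in S_-}|z_i|\le\sqrt{\eta\cdot K\eta a_2}\le2K\eta\,a_1\le\frac{a_1}4 .
\]

\emph{Case 2: $k\le d$ and $\lambda_k(M)<\rho^2/4$.} The span of the bottom $k$ eigenvectors contains a $(k-1)$-dimensional subspace $W\perp\bar v$, and
\[
\frac1N\sum_{i\in S}c_i^2\norm{\Pi_Wx_i}^2\le\operatorname{tr}(\Pi_WM)\le(k-1)\rho^2/4 .
\]
By Markov's inequality and Lemma~\ref{lem:clip}(a), at least $N/2$ indices have both $c_i=1$ and $\norm{\Pi_Wx_i}\le\rho\sqrt{k-1}$. By (S1), at most $(\phi_k(\gamma,\rho)+\eps)n\le N/4$ of these have $|\bar v^\top x_i|\le\gamma$. Therefore $a_1\ge\gamma/4$. By Cauchy--Schwarz and \eqref{eq:tail} with $u=\bar v$,
\[
\frac1N\sum_{i\in S_-}|z_i|\le\sqrt2\,\eta\Lambda\le\frac{\sqrt2\,\gamma}{23}\le\frac\gamma{16}\le\frac{a_1}4 .
\]
This proves \eqref{eq:goal} in both cases.
\end{proof}

\section{Clipped Gradient Descent Improves on the Square Root}\label{sec:upper}
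We now turn Lemma~\ref{lem:progress} into a learning guarantee and apply it to the examples of Section~\ref{sec:margins}.

\subsection{General Distributions}
Let $S(w)=\{i:y_iw^\top x_i\le0\}$ be the set of mistakes of $w$. For each $k=1,\dots,d+1$, the algorithm starts from $w_0=0$ and runs for $T$ steps. At step $t$ it computes $g_t=g_k(S(w_t))$, stopping early if $S(w_t)$ is empty or $g_t=0$. Its output $\hat w$ is the iterate with the fewest mistakes over all runs. Either of two update rules may be used.
\begin{itemize}
\item \emph{Gradient steps.} Set $w_{t+1}=w_t+g_t$, with $T=\lceil16B_X^2/\gamma_0^2\rceil+1$.
\item \emph{Ellipsoid steps.} Let $\mathcal E_0$ be the unit ball. Let $\mathcal E_{t+1}$ be the smallest ellipsoid containing $\{u\in\mathcal E_t:g_t^\top(u-w_t)\ge0\}$, and let $w_{t+1}$ be its center. Take $T=\lceil2d(d+1)\log(8B_X/\gamma_0)\rceil+1$.
\end{itemize}
The algorithm does not need to know $\opt$ or the functions $\phi_k$. Ellipsoid steps are needed only when $\gamma_0$ is superpolynomially small.

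\begin{theorem}\label{thm:upper}
Suppose $\calD_x$ is $(C_m,\theta)$-light-tailed, and let $\gamma_0\in(0,C_m]$ satisfy $\phi_1(\gamma_0)\le\eps$. Given $\poly(d,1/\eps,\log(1/\delta))$ examples, with probability at least $1-\delta$ the algorithm returns $\hat w$ with
\[
\err(\hat w)\le C\inf_{1\le k\le d+1,\ \gamma,\rho>0}\Big\{\Big(k+\frac\Lambda\gamma+\frac{\Lambda^2}{\rho^2}\Big)\alpha+\phi_k(\gamma,\rho)\Big\},
\]
where $\alpha=\opt+\eps$ and $\Lambda=C_m\log^{1/\theta}(16/\alpha)$. With gradient steps, the running time is polynomial in $d$, $1/\eps$, $\log(1/\delta)$ and $C_m/\gamma_0$. With ellipsoid steps, $C_m/\gamma_0$ is replaced by $\log(2C_m/\gamma_0)$.
\end{theorem}
\begin{proof}
Assume (S1)--(S3), and fix $k,\gamma,\rho$. Suppose that every iterate of run $k$ has enough mistakes for Lemma~\ref{lem:progress} to apply. Then the run does not stop early, and for all $t<T$,
\[
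g_t^\top\bar v\ge\gamma_0/4,\qquad g_t^\top w_t\le0,\qquad\norm{g_t}\le B_X .
\]
The middle inequality holds because each $c_i$ is positive and each $i\in S(w_t)$ is a mistake.

With gradient steps, these bounds give $T\gamma_0/4\le\bar v^\top w_T\le\norm{w_T}\le B_X\sqrt T$, which contradicts the choice of $T$. With ellipsoid steps, consider the ball of radius $\gamma_0/(8B_X)$ around $\bar v/2$. Every $u$ in it has $g_t^\top u\ge0\ge g_t^\top w_t$, so the ball lies in every $\mathcal E_t$. Each step multiplies the volume by at most $e^{-1/(2d+2)}$ \citep{gls}. Hence $T\le2d(d+1)\log(8B_X/\gamma_0)$, again a contradiction.

It follows that $|S(\hat w)|/n\le\alpha/\eta+4\phi_k(\gamma,\rho)+4\eps$. By (S1), $\err(\hat w)$ exceeds this by at most $\eps$. Substituting the value of $\eta$ proves the error bound. The running time follows from Lemma~\ref{lem:clip}.
\end{proof}

For $k=1$ no clipping takes place. Letting $\rho\to\infty$ then gives $O(\Lambda\alpha/\gamma+\phi_1(\gamma))$, which has the form of the bound of \citet{fcg}.

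\subsection{Anti-Concentrated Distributions and the Hypercube}
We state the corollaries in terms of $\alpha=\opt+\eps$. Running the algorithm with a polynomially smaller $\eps$ gives the forms quoted in the introduction.

\begin{corollary}[Anti-concentrated distributions]\label{cor:anti}
Suppose $\calD_x$ is $(C_m,\theta)$-light-tailed and satisfies $(U,k)$-anti-concentration. With gradient steps, in time $\poly(d,1/\eps,UC_m,\log(1/\delta))$ and with probability at least $1-\delta$, the algorithm returns $\hat w$ with
\begin{equation}\label{eq:rate}
\err(\hat w)\le C\Big[k\alpha+(U\Lambda)^{\frac{2k}{k+3}}\,\alpha^{1-\frac2{k+3}}\Big].
\end{equation}
If moreover $k\ge\min\{d,\log(16/\alpha)\}$, then $\err(\hat w)\le C(UC_m)^2\,\alpha\log^{2/\theta}(16/\alpha)$.
\end{corollary}
\begin{proof}
Take $\gamma_0=\min\{C_m,\eps/(2U)\}$. In Theorem~\ref{thm:upper}, put $\gamma=\Lambda\zeta$ and $\rho=\Lambda\sqrt\zeta$ for some $\zeta>0$. By Example~\ref{ex:anti}, the expression in braces is at most
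\[
(k+2/\zeta)\alpha+(5U\Lambda)^k\zeta^{(k+1)/2}.
\]
Choosing $\zeta^{(k+3)/2}=\alpha(5U\Lambda)^{-k}$ gives \eqref{eq:rate}.

For the second claim, note that at least half the mass of any one-dimensional projection lies in $[-C_m\log4,\,C_m\log4]$, so $UC_m\ge1/6$. If $k\ge\log(16/\alpha)$, apply \eqref{eq:rate} with $j=\lceil\log(16/\alpha)\rceil$ in place of $k$, and use $\alpha^{-2/(j+3)}\le e^2$. Otherwise $d<\log(16/\alpha)$, and we apply Theorem~\ref{thm:upper} with $d+1$ in place of $k$ and $\gamma,\rho\to\infty$.
\end{proof}

In particular, for constant $\sigma$, $\tau$ and $C_m$, every sub-Gaussian distribution of the type in Example~\ref{ex:smooth} can be learned properly to error $O(\opt\log(1/\opt))+\eps$. This allows mixtures with any number of components, and densities that vanish near the origin.

\begin{corollary}[The hypercube]\label{cor:cube}
Let the inputs be uniform on the Boolean hypercube, and let $\opt$ be the least error of an affine halfspace. In time $\poly(d,1/\eps,\log(1/\delta))$, one can find an affine halfspace whose error is at most $C\alpha\log(16/\alpha)$ with probability at least $1-\delta$.
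\end{corollary}
\begin{proof}
Every affine halfspace on the cube is the sign of an affine form that has integer coefficients of size $d^{O(d)}$ and does not vanish on the cube \citep{mtt}. We can therefore choose $\bar v$ so that $\phi_1(\gamma_0)=0$ for a known $\gamma_0=d^{-O(d)}$. Ellipsoid steps then take polynomial time. Apply Theorem~\ref{thm:upper} and Example~\ref{ex:cube} with $\gamma=1$, $\rho=1/2$ and $k=\min\{d+1,\ 3+\lceil c^{-1}\log(16/\alpha)\rceil\}$. With these choices $\phi_k(\gamma,\rho)\le\alpha$ and $\Lambda^2=9\log(16/\alpha)$.
\end{proof}

\section{No Efficient Proper Learner Does Much Better}\label{sec:lower}
We assume the randomized form of the ETH of \citet{ip}: for some $c>0$, no bounded-error randomized algorithm decides 3-SAT on $\nu$ variables in time $O(2^{c\nu})$.

Call a learner \emph{narrow} if, given $\eps$ and examples from $\calD$, it runs in time $\poly(d,1/\eps)$ and outputs a classifier $x\mapsto\psi(\Pi_Wx)$ that can be evaluated in the same time, where $\dim W\le\lceil\log(1/\eps)\rceil$. The function $\psi$ is otherwise arbitrary. Every polynomial-time proper learner is narrow. Let $\mathcal C_k$ be the class of distributions whose input marginal is $(10,2)$-light-tailed and satisfies $(2,k)$-anti-concentration.

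\begin{theorem}\label{thm:lower}
Assume randomized ETH.
\begin{enumerate}
\item[(i)] For every fixed $k\ge1$, no narrow learner achieves error at most
\[
\frac{\opt^{1-1/(k+1)}}{\log^{300}(1/\opt)}+\eps
\]
with probability $2/3$ on every distribution in $\mathcal C_k$.
\item[(ii)] For every $a>0$ there is $c_a>0$ with the following property. No narrow learner achieves error at most $\log^a(1/\eps)\,(\opt+\eps)$ with probability $2/3$, for all sufficiently small $\eps$, on every distribution in $\mathcal C_{k(\eps)}$, where $k(\eps)=\lfloor c_a\log(1/\eps)/\log\log(1/\eps)\rfloor$.
\end{enumerate}
\end{theorem}

We have not optimized the exponent $300$. For $k=1$, part (i) matches \citet[Corollary 5.11]{fcg} up to logarithmic factors. Part (ii) is matched by \eqref{eq:rate}: for $k=\lceil\log(1/\eps)/\log\log(1/\eps)\rceil$ we have $\alpha^{-2/(k+3)}\le\log^2(1/\eps)$, so the approximation ratio is polylogarithmic.

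\subsection{Sparse Solutions of Linear Systems}
The reduction starts from a linear system that either has a very sparse solution or has no approximate solution that is even moderately sparse. Given a 3-CNF formula $F$ on $\nu$ variables, with $\nu$ sufficiently large, set
\[
t:=\lceil\sqrt\nu\rceil,\qquad s:=t^{24},\qquad r:=2^m\quad\text{for an integer }1\le m\le\sqrt t .
\]
The two sparsities will be $s$ and $r$. Since $s$ can be polylogarithmic in $r$, the reduction loses only logarithmic factors. We prove the following lemma in Appendix~\ref{app:sparse}.

\begin{lemma}\label{lem:sparse}
In time $2^{O(t^{3/2}\log t)}$ one can construct a matrix $A$ with $D\ge t$ columns and entries in $\{0,\pm1\}$, with at most $3$ nonzero entries per row and at most $s$ per column, such that the following hold.
\begin{enumerate}
\item[(a)] If $F$ is satisfiable, some $w^*\in\{0,1\}^D$ with at most $s$ ones has $w^*_1=1$ and $Aw^*=0$.
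\item[(b)] If $F$ is unsatisfiable, every $h\in\R^D$ with $h_1=1$ and at most $r$ nonzero entries has $\norm{Ah}_1>1/s$.
\end{enumerate}
\end{lemma}

The bounds on rows and columns give $\norm A\le\sqrt{3s}$. Put $\gamma:=1/(4s^2r)$. Part (b) has a consequence for all vectors, whether sparse or not.

\begin{lemma}\label{lem:spread}
If $F$ is unsatisfiable and $w\in\R^D$ has $w_1=1$, then
\[
\norm{Aw}^2>3s\gamma^2\qquad\text{or}\qquad\sum_{i=1}^D\min\{w_i^2,\gamma^2\}>r\gamma^2 .
\]
\end{lemma}
\begin{proof}
Suppose both inequalities fail. Obtain $h$ from $w$ by setting to zero all entries of magnitude less than $\gamma$. Then $h_1=1$, the vector $h$ has at most $r$ nonzero entries, and $\norm{w-h}\le\gamma\sqrt r$. Hence $\norm{Ah}\le\gamma\sqrt{3s}\,(1+\sqrt r)\le2\gamma\sqrt{3sr}$. The vector $Ah$ has at most $sr$ nonzero entries, so $\norm{Ah}_1\le2\sqrt3\,\gamma sr\le1/s$. This contradicts Lemma~\ref{lem:sparse}(b).
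\end{proof}

\subsection{The Hard Distribution}
Assume now that $r\ge s$ and $k\le\sqrt t$. Let $d=D+1$, append a zero column to $A$, and put
\[
\kappa:=\gamma/s^2=1/(4s^4r),\qquad p:=\kappa^k .
\]
Define $\calD:=(1-p)\calD_0+p\calD_1$, with the following components.
\begin{itemize}
\item Under $\calD_0$, the input $x$ is a standard Gaussian conditioned on $|x_d|\ge1$, and $y=\sgn(x_d)$.
\item Under $\calD_1$, draw a uniform label $y$ and independent $\xi_1,\dots,\xi_D\sim\mathrm{Bernoulli}(s/r)$, and set $\xi_d=0$. Then draw
\[
x\sim N(\gamma y\,e_1,\ \Sigma_\xi),\qquad\Sigma_\xi:=\frac{A^\top A}{3s}+\operatorname{diag}(\xi)+\kappa^2I .
\]
\end{itemize}
Under $\calD_1$, the label appears only as a small shift of the first coordinate. The first term of $\Sigma_\xi$ hides this shift from vectors that violate the linear system, and the second hides it from vectors that are not sparse. The third term, together with the small weight $p$, ensures anti-concentration.

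\begin{lemma}\label{lem:class}
For every formula $F$, the distribution $\calD$ belongs to $\mathcal C_k$.
\end{lemma}
\begin{proof}
The density of $x$ under $\calD_0$ is at most $3.2$ times the standard Gaussian density. Also $\kappa^2I\preceq\Sigma_\xi\preceq3I$. So for $j\le k$, each $j$-dimensional marginal of $\calD_x$ has density at most
\[
(3.2+p\kappa^{-j})(2\pi)^{-j/2}\le4.2\,(2\pi)^{-j/2}\le2^j .
\]
Now let $z=u^\top x$ for a unit vector $u$, and let $g\sim N(0,1)$. Under $\calD_0$, Jensen's inequality gives $\E e^{z^2/100}\le(3.2\,\E e^{g^2/4})^{1/25}\le2$. Under $\calD_1$, we have $\E e^{z^2/100}\le\E e^{(2+6g^2)/100}\le2$. Markov's inequality gives the tail bound.
\end{proof}

\begin{lemma}\label{lem:yes}
If $F$ is satisfiable, then $\opt\le\Delta:=2ps^2/r$.
\end{lemma}
\begin{proof}
Take $v=(w^*,s)$, so that $\norm v\le2s$. Under $\calD_0$, the last coordinate contributes at least $s$ to $yv^\top x$. The other coordinates contribute an independent centered Gaussian of variance at most $s$. So $v$ errs with probability at most $e^{-s/2}$.

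Under $\calD_1$, with probability at least $1-s^2/r$ the vector $\xi$ vanishes on the support of $w^*$. In that case $yv^\top x$ is Gaussian with mean $\gamma$ and standard deviation $\kappa\norm v\le2\gamma/s$, so $v$ errs with probability at most $\Phi(-s/2)\le e^{-s/2}$.

Altogether $\opt\le ps^2/r+e^{-s/2}$. Since $\log(r/p)=O(t)$, the second term is smaller than the first.
\end{proof}

\begin{lemma}\label{lem:no}
If $F$ is unsatisfiable, every classifier $\psi(\Pi_Wx)$ with $\dim W\le t$ has error at least $0.15$ under $\calD_1$.
\end{lemma}
\begin{proof}
Consider the sets $J_{w,b}=\{i\le D:w_i^2>b\}$ with $w\in W$ and $b>0$. Each is a union of two sets of the form $\{i\le D:u_i>1\}$ with $u\in W$. Sets of the latter form have VC dimension at most $t+1$. By the Sauer--Shelah lemma, there are therefore at most $(D+1)^{2t+2}\le e^{t^3}$ distinct sets $J_{w,b}$.

For a fixed $J$ with $|J|\ge r/2$, a Chernoff bound gives $\sum_{i\in J}\xi_i\ge\frac s{2r}|J|$ except with probability $e^{-s/16}$. By a union bound, with probability at least $0.99$ over $\xi$,
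\[
\sum_{i\in J_{w,b}}\xi_i\ge\frac s{2r}\Big(|J_{w,b}|-\frac r2\Big)\qquad\text{for all }w\in W,\ b>0 .
\]
For sets smaller than $r/2$ this holds because the right side is negative. Fix such a $\xi$. Integrating over $b\in(0,\gamma^2)$ gives
\[
\sum_{i\le D}\xi_iw_i^2\ge\frac s{2r}\Big(\sum_{i\le D}\min\{w_i^2,\gamma^2\}-\frac{r\gamma^2}2\Big)\qquad\text{for all }w\in W .
\]
Let $w\in W$ have $w_1=1$, and apply Lemma~\ref{lem:spread} to its first $D$ coordinates. In the first alternative, $w^\top\Sigma_\xi w\ge\norm{Aw}^2/(3s)\ge\gamma^2$. In the second, $w^\top\Sigma_\xi w\ge\sum_i\xi_iw_i^2\ge s\gamma^2/4\ge\gamma^2$. By homogeneity, $\gamma|w_1|\le(w^\top\Sigma_\xi w)^{1/2}$ for every $w\in W$.

Given $\xi$, the label is uniform, and $\Pi_Wx$ is Gaussian with mean $\gamma y\,\Pi_We_1$ and a covariance that does not depend on $y$. The Bayes classifier for this problem is linear. Its error is
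\[
\Phi\Big(-\max_{w\in W\setminus\{0\}}\frac{\gamma w_1}{(w^\top\Sigma_\xi w)^{1/2}}\Big)\ge\Phi(-1),
\]
or $1/2$ if $W=\{0\}$. So $\psi$ has error at least $0.99\,\Phi(-1)\ge0.15$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose a learner as in (i) or (ii) exists. We will choose $m$ and $\eps$, and in (ii) also $k$, so that for large $\nu$ we have $\log(1/\eps)\le t$ and the promised error is at most $p/10$ whenever $F$ is satisfiable.

Given such a choice, run the learner on $\calD$. By Lemma~\ref{lem:class}, $\calD$ lies in $\mathcal C_k$, and it can be sampled to any polynomial precision in time $\poly(d,1/\eps)$. If $F$ is satisfiable, then with probability $2/3$ the output has error at most $0.1$ under $\calD_1$. If $F$ is unsatisfiable, the output has error at least $0.15$ under $\calD_1$ by Lemma~\ref{lem:no}. A constant number of runs, each tested on a constant number of fresh examples from $\calD_1$, distinguishes the two cases. The total time is $2^{O(t^{3/2}\log t)}=2^{o(\nu)}$, contradicting randomized ETH.

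For (i), take $m=\lfloor\sqrt t\rfloor$ and $\eps=p/20$, so that $\log(1/\eps)=O(k\sqrt t)\le t$. We have $\Delta=8s^6\kappa^{k+1}$. If $F$ is satisfiable, Lemma~\ref{lem:yes} gives
\[
\opt^{k/(k+1)}\le8s^6p=8t^{144}p,\qquad\log(1/\opt)\ge\log\big(r/(2s^2)\big)\ge\sqrt t/2 .
\]
The promised error is thus $O(t^{-6}p)+p/20\le p/10$.

For (ii), take $k=\lfloor\sqrt t\rfloor$, $m=\lceil(a+50)\log_2t\rceil$ and $\eps=\Delta$. Then $\log(1/\eps)=\Theta(\sqrt t\log t)$, with constants depending on $a$. Hence $\log(1/\eps)\le t$. Also $k(\eps)\le k$ if $c_a$ is small enough, so $\calD\in\mathcal C_{k(\eps)}$. If $F$ is satisfiable, the promised error is at most $2t^a\Delta\le4p/t^2\le p/10$.
\end{proof}

\begin{remark}
The gap between the two exponents has a single source. Suppose the mistakes have mass $p$ and a fraction $\eta$ of them is noisy, so that $\opt\approx p\eta$. Ignoring logarithms, Lemma~\ref{lem:progress} can fail only if the mistakes have width $\eta$ along $\bar v$ and width $\sqrt\eta$ in $k-1$ other directions. This forces $p\lesssim\eta^{(k+1)/2}$. In the hard distribution we only guarantee width $\eta$ in each direction, and so we take $p\approx\eta^k$. The two values agree when $k=1$.
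\end{remark}

\section{Conclusion and Future Work}\label{sec:conclusion}
Under light tails and one-dimensional anti-concentration, and assuming randomized ETH, gradient descent on a convex loss is as accurate as any efficient proper learner up to logarithmic factors. Anti-concentration in $k$ dimensions raises the optimal exponent to $1-\Theta(1/k)$, and clipping the gradients suffices to achieve this. Two questions remain open. The first is the exact exponent for $k\ge2$, which for $k=2$ lies between $3/5$ and $2/3$. The second is whether an unrestricted improper learner can achieve $\opt^{1/2+c}+\eps$ in polynomial time when $k=1$.

\appendix

\section{Hardness of Finding Sparse Solutions}\label{app:sparse}
This section proves Lemma~\ref{lem:sparse}. We arrange an assignment as a matrix $Z\in\F_2^{t\times t}$. The unknowns of the linear system describe $Z$ after its rows or its columns have been hashed. A sparse solution gives short lists of candidates for these hashed matrices, and a typical hash function is almost injective on a short list. This will let us recover a whole assignment from one value of the doubly hashed matrix.

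\subsection{Linear Hashing of Sparse Vectors}
Let $q$ be the least power of two with $q\ge t^9$, and let $\ell=m\log_2q$. Fix an irreducible polynomial $\chi$ of degree $t$ over $\F_q$. Regard $b\in\F_2^t$ as the coefficient vector of a polynomial $f_b$ over $\F_q$ of degree less than $t$. For $\sigma\in\F_q$, define
\[
H_\sigma b:=\big((f_b^{2^j}\bmod\chi)(\sigma)\big)_{j=0}^{m-1}\in\F_q^m\cong\F_2^\ell .
\]
Squaring is additive in characteristic two, so $H_\sigma$ is $\F_2$-linear, as observed by \citet{cher}. We treat it as an $\ell\times t$ matrix. Theorem 3.3 of \citet{guv}, with their parameter $h=2$, gives
\begin{equation}\label{eq:guv}
\sum_{\sigma\in\F_q}|H_\sigma(S)|\ge\big(q-(t-1)m\big)|S|\qquad\text{for all }S\subseteq\F_2^t\text{ with }|S|\le2^m=r .
\end{equation}
We need a weighted version for tuples. Below, $\sigma$ and $\tau$ are independent and uniform in $\F_q$.

\begin{lemma}\label{lem:hash}
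Let $u$ be a real vector indexed by $(\F_2^t)^L$ with at most $r$ nonzero entries. For each $\sigma$, one can set some entries of $u$ to zero to obtain $u^\sigma$ such that $(b_1,\dots,b_L)\mapsto(H_\sigma b_1,\dots,H_\sigma b_L)$ is injective on the support of $u^\sigma$, and
\[
\E_\sigma\norm{u-u^\sigma}_1\le\frac{Ltm}q\,\norm u_1 .
\]
\end{lemma}
\begin{proof}
First let $\pi\ge0$ be a weight function on $\F_2^t$ with support of size at most $r$. Order its support by decreasing weight. Call an element \emph{first} if no earlier element has the same image under $H_\sigma$. An initial segment $S$ of the order contains exactly $|H_\sigma(S)|$ first elements. Since $\pi$ is a nonnegative combination of indicators of initial segments, \eqref{eq:guv} shows that the expected weight of the elements that are not first is at most $(tm/q)\norm\pi_1$.

Each prefix $(b_1,\dots,b_{j-1})$ defines such a weight function: $\pi(b)$ is the sum of $|u|$ over tuples that begin with $(b_1,\dots,b_{j-1},b)$. Keep a tuple in the support of $u$ if, for every $j$, its entry $b_j$ is first for the weight function of its prefix. Summing over prefixes, each position $j$ discards expected weight at most $(tm/q)\norm u_1$. Two distinct kept tuples have different hashes at the earliest position where they differ, because both entries there are first for the same weight function.
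\end{proof}

\subsection{The Linear System}
We define finite sets called \emph{blocks}, whose elements we call \emph{labels}. A satisfying assignment $Z$ selects one label from each block. Let $I$ range over the subsets of $[t]$ of size one, two or three, of which there are at most $t^3$. Write $Z_I$ for the rows of $Z$ indexed by $I$. The blocks are disjoint copies of the following sets.
\begin{itemize}
\item The root block has a single label.
\item For each $\tau$, the block $\mathcal U_\tau$ is $\F_2^{t\times\ell}$. The selected label is $ZH_\tau^\top$.
\item For each $\sigma$ and $I$, the block $\mathcal V_{\sigma,I}$ consists of the pairs $(X,P)\in\F_2^{\ell\times t}\times\F_2^{I\times t}$ such that $P$ satisfies every clause whose variables all lie in the rows $I$. The selected label is $(H_\sigma Z,Z_I)$.
\item For each $\sigma$, $\tau$ and $I$, the block $\mathcal W_{\sigma,\tau,I}$ is $\F_2^{\ell\times\ell}\times\F_2^{I\times\ell}$. The selected label is $(H_\sigma ZH_\tau^\top,Z_IH_\tau^\top)$.
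\end{itemize}
The following maps send selected labels to selected labels:
\begin{align*}
\mathcal U_\tau&\to\text{root}, &&\text{the constant map},\\
\mathcal U_\tau&\to\mathcal W_{\sigma,\tau,I}, &&Y\mapsto(H_\sigma Y,Y_I),\\
\mathcal V_{\sigma,I}&\to\mathcal W_{\sigma,\tau,I}, &&(X,P)\mapsto(XH_\tau^\top,PH_\tau^\top),\\
\mathcal V_{\sigma,I}&\to\mathcal V_{\sigma,\{i\}}, &&(X,P)\mapsto(X,P_i)\qquad(i\in I,\ |I|\ge2).
\end{align*}
There are at most $3q^2t^3\le12t^{21}$ maps. Each block has at most $2^{(\ell+3)t}$ labels, and $(\ell+3)t=O(t^{3/2}\log t)$.

The system has one real unknown for each label, and coordinate $1$ is the unknown of the root block. For each map $f:\mathcal X\to\mathcal Y$ and each label $b\in\mathcal Y$, we require the unknown of $b$ to equal the sum of the unknowns of $f^{-1}(b)$. To keep the rows short, we compute this sum along a balanced binary tree of depth at most $t^2$. The tree has top node $b$, leaves $f^{-1}(b)$, and a fresh unknown at every other node. Each node outside $f^{-1}(b)$ contributes the equation that it equals the sum of its children, where an empty sum is zero. These equations are the rows of $A$.

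The construction takes time $2^{O(t^{3/2}\log t)}$, and each row has at most three nonzero entries. A label occurs in at most one equation per map, and a fresh unknown occurs in two equations. So each column has at most $s$ nonzero entries.

If $Z$ satisfies $F$, then for each map put a one on every node of the path from the selected leaf to the selected top node, and put zeros elsewhere. This vector solves the system, has first coordinate one, and has at most $12t^{21}(t^2+1)\le s$ ones. This proves Lemma~\ref{lem:sparse}(a).

\subsection{Decoding a Sparse Solution}
For a map $f$ and a vector $u$ indexed by its domain, let $f_*u$ be the pushforward, given by $(f_*u)(b)=\sum_{a:f(a)=b}u(a)$. A pushforward never increases the $\ell_1$ norm, and it preserves the norm if $f$ is injective on the support of $u$.

\begin{proof}[Proof of Lemma~\ref{lem:sparse}(b)]
Suppose that $h$ has $h_1=1$, at most $r$ nonzero entries, and $\norm{Ah}_1\le1/s$. We show that $F$ is satisfiable. Put $\beta=1/(30t^3)\ge1/s$. Adding the equations within each tree gives
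\begin{equation}\label{eq:consistent}
\norm{f_*h_{\mathcal X}-h_{\mathcal Y}}_1\le\beta\qquad\text{for every map }f:\mathcal X\to\mathcal Y ,
\end{equation}
where $h_{\mathcal X}$ is the restriction of $h$ to the block $\mathcal X$. Write $u_\tau$ and $v_{\sigma,I}$ for the restrictions to $\mathcal U_\tau$ and $\mathcal V_{\sigma,I}$. The map to the root shows that $\norm{u_\tau}_1\ge1-\beta\ge1/2$.

\emph{Step 1: choosing the hash functions.} Apply Lemma~\ref{lem:hash} to $u_\tau$, viewing a label as a tuple of $\ell$ columns hashed by $H_\sigma$. Apply it also to $v_{\sigma,I}$, viewing a label as a tuple of $\ell+|I|$ rows hashed by $H_\tau$. In each case the vector does not depend on the hash function applied to it. Denote the discarded weights by
\[
a_{\sigma,\tau}=\norm{u_\tau-u_\tau^\sigma}_1,\qquad b_{\sigma,\tau,I}=\norm{v_{\sigma,I}-v_{\sigma,I}^\tau}_1 .
\]
With $\zeta=(\ell+3)tm/q=O(t^{-7}\log t)$, we have $\E_\sigma a_{\sigma,\tau}\le\zeta\norm{u_\tau}_1$ and $\E_\tau b_{\sigma,\tau,I}\le\zeta\norm{v_{\sigma,I}}_1$.

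The entries of $h$ may have either sign, so we must check that $\norm{v_{\sigma,I}}_1$ is not much larger than $\norm{u_\tau}_1$. The pushforward of $v_{\sigma,I}$ to $\mathcal W_{\sigma,\tau,I}$ has norm at least $\norm{v_{\sigma,I}}_1-2b_{\sigma,\tau,I}$. By \eqref{eq:consistent}, it is within $2\beta$ of the pushforward of $u_\tau$. Therefore
\[
\norm{v_{\sigma,I}}_1-2b_{\sigma,\tau,I}\le\norm{u_\tau}_1+2\beta\le(1+4\beta)\norm{u_\tau}_1 .
\]
Averaging over $\sigma$ and $\tau$, and using $\zeta,\beta\le1/8$, gives $\E\norm{v_{\sigma,I}}_1\le2\E\norm{u_\tau}_1$. Hence, for large $t$,
\[
\E\Big[a_{\sigma,\tau}+\sum_Ib_{\sigma,\tau,I}\Big]\le3t^3\zeta\,\E\norm{u_\tau}_1\le\beta\,\E\norm{u_\tau}_1 .
\]
We may therefore fix $\sigma$ and $\tau$ such that
\[
a_{\sigma,\tau}+\sum_Ib_{\sigma,\tau,I}\le\Gamma:=\beta\norm{u_\tau}_1 .
\]
Note that $\beta\le2\Gamma$. Abbreviate $u'=u_\tau^\sigma$ and $v_I'=v_{\sigma,I}^\tau$, and let $G$ be the support of $u'$. By the \emph{weight} of $Y\in G$ we mean $|u'(Y)|$. By Lemma~\ref{lem:hash}, the map $Y\mapsto H_\sigma Y$ is injective on $G$.

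\emph{Step 2: matching labels.} Fix $I$. The two maps into $\mathcal W_{\sigma,\tau,I}$ are injective on $G$ and on the support of $v_I'$, respectively. For $Y\in G$, let $\mu_I(Y)$ be the unique label in the support of $v_I'$ with the same image as $Y$, if there is one. Let $\tilde v_I$ be the vector on $\mathcal V_{\sigma,I}$ that equals $u'(Y)$ at each $\mu_I(Y)$ and vanishes elsewhere. By injectivity, the $\ell_1$ distance between the pushforwards of $u'$ and $v_I'$ is exactly
\[
\norm{v_I'-\tilde v_I}_1+\sum_{Y\in G:\ \mu_I(Y)\text{ undefined}}|u'(Y)| .
\]
This distance is at most $2\beta+a_{\sigma,\tau}+b_{\sigma,\tau,I}\le5\Gamma$. So $\mu_I$ is undefined on a set of weight at most $5\Gamma$, and $\norm{v_{\sigma,I}-\tilde v_I}_1\le6\Gamma$.

\emph{Step 3: the matched labels agree.} Let $i\in I$ with $|I|\ge2$, and let $f$ be the map $\mathcal V_{\sigma,I}\to\mathcal V_{\sigma,\{i\}}$. By \eqref{eq:consistent} and Step 2,
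\[
\norm{f_*\tilde v_I-\tilde v_{\{i\}}}_1\le\beta+12\Gamma\le14\Gamma .
\]
Whenever they are defined, the labels $f(\mu_I(Y))$ and $\mu_{\{i\}}(Y)$ each have a first component $X$ with $XH_\tau^\top=H_\sigma Y$. This value determines $Y$ within $G$. Labels arising from different $Y$ are therefore distinct, and their contributions cannot cancel. So each $Y$ for which the two labels are defined and unequal contributes $2|u'(Y)|$ to the norm above. Such $Y$ have total weight at most $7\Gamma$.

\emph{Step 4: a satisfying assignment.} Over all $I$ and $i$, Steps 2 and 3 exclude weight at most $t^3(5+3\cdot7)\Gamma=26t^3\Gamma$. The total weight of $G$ is at least $\norm{u_\tau}_1-\Gamma=(30t^3-1)\Gamma$, which is larger. So for some $Y\in G$, every $\mu_I(Y)$ is defined and restricts to $\mu_{\{i\}}(Y)$ for each $i\in I$. Let row $i$ of $Z$ be the second component of $\mu_{\{i\}}(Y)$. The variables of any clause lie in some set $I$ of at most three rows. Then $Z_I$ is the second component of $\mu_I(Y)\in\mathcal V_{\sigma,I}$, so it satisfies the clause. Hence $Z$ satisfies $F$.
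\end{proof}

\section{Remaining Proofs}\label{app:sample}
\begin{proof}[Proof of Lemma~\ref{lem:sample}]
By the tail bound and a union bound over all $nd$ coordinates, (S3) fails with probability at most $\delta/2$. The sets in (S1) form a class of VC dimension $O(d^2)$. So with probability at least $1-\delta/2$, all their empirical frequencies are accurate to within $C\sqrt{(d^2+\log(2/\delta))/n}$. For a suitable $n=\poly(d,1/\eps,\log(1/\delta))$, this is at most
\[
\eps_0:=\frac{\eps}{2d\log^2(4nd/\delta)}=\frac{\eps C_m^2}{2B_X^2}\le\eps ,
\]
which gives (S1).

For (S2), let $u$ be a unit vector and let $\hat\P$ denote empirical frequency. The sets $\{|u^\top x|>z\}$ belong to the class above. Using (S3),
\[
\frac1n\sum_{i=1}^n\big((u^\top x_i)^2-\Lambda^2\big)_+=\int_\Lambda^\infty2z\,\hat\P(|u^\top x|>z)\,\mathrm dz\le\int_\Lambda^\infty4z\,e^{-(z/C_m)^\theta}\,\mathrm dz+B_X^2\eps_0 .
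\]
The last integral equals $4C_m(\Lambda+C_m)e^{-\Lambda/C_m}$ for $\theta=1$ and $2C_m^2e^{-\Lambda^2/C_m^2}$ for $\theta=2$. Since $\Lambda\ge C_m$, in both cases it is at most $8\Lambda^2e^{-(\Lambda/C_m)^\theta}=\alpha\Lambda^2/2$. Also $B_X^2\eps_0\le\alpha\Lambda^2/2$. Summing the inequality $(u^\top x_i)^2\le\Lambda^2+((u^\top x_i)^2-\Lambda^2)_+$ over $i\in J$ now gives (S2).
\end{proof}

\end{document}
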